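# A Short Proof and a Correction for the Optimal Error Exponents of Type-Based Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tong, Xu, and Huang stated the optimal error exponent of type-based distributed hypothesis testing for two models: (i) noiseless channels carrying one empirical mean per node; and (ii) AWGN channels under an expected power constraint. We treat both by comparing two joint types at a time. For (i), this gives a short proof of their theorem at full strength. For (ii), it gives a short proof of a stronger achievability result under the same assumptions. Their AWGN converse cannot be proved, because it is false: for two nodes and strictly positive distributions, the optimum can exceed the stated value by an arbitrarily large factor. We determine the correct exponent when the support is a product set, and recover the published formula for conditionally independent nodes.

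**Keywords:** hypothesis testing; distributed system; error exponent; method of types

## 1. Introduction

In distributed hypothesis testing (DHT), several nodes observe different coordinates of a random sample and report to a center, which must identify the generating distribution. A scheme is *type-based* if each report depends only on the empirical distribution, or type, seen by its node. Tong, Xu, and Huang [1] stated two optimality theorems for such schemes. Their Theorem 1 says that, over noiseless channels, a sum of one-dimensional statistics attains the best exponent $E^*$ available from the types. Their Theorem 3 says that, over additive white Gaussian noise (AWGN) channels, the best exponent is a quantity $E^\odot$ recalled in (8) below.

Our arguments rest on one observation. There are only polynomially many joint types, so the exponent is determined by the single pair of them, one for each hypothesis, that is hardest to tell apart.

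The paper makes two contributions. First, Section 4 proves the noiseless theorem for every number of nodes, every common support, and every nontrivial choice of the separating features of [1].

Second, Section 5 expresses the exponent of an arbitrary AWGN code as a minimum over pairs of types. This one estimate gives both achievability and the converse for an exponent $E^\sharp\ge E^\odot$. The inequality can be strict, so **Theorem 3 of [1] is false as stated**. We prove its achievability half in full generality and replace its converse. The replacement assumes that the support is a product set, which includes all strictly positive distributions.

## 2. Problem Formulations

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_K$ be finite, and write $[K]=\{1,\dots,K\}$. Under hypothesis $\mathsf H_i$, $i=0,1$, the data are $n$ independent samples from $P_i$, and node $k$ sees their $k$-th coordinates. We write $\mathbb P_i$ for probability under $\mathsf H_i$, $\hat P$ for the joint type, and $[Q]_k$ for the $k$-th marginal of $Q$. As in [1], $P_0$ and $P_1$ have a common support $\mathcal S$, and $[P_0]_k\ne[P_1]_k$ for all $k$.

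Let $\mathcal P$ be the set of distributions on $\mathcal S$, and let $\mathcal P_n\subset\mathcal P$ be the set of types of length $n$. Put $d_i(Q)=D(Q\|P_i)$, with natural logarithms. These functions are continuous and convex on $\mathcal P$. With $L_n=(n+1)^{|\mathcal X|}$, the standard type bounds ([2], Theorems 11.1.1 and 11.1.4) are

$$
|\mathcal P_n|\le L_n,\qquad L_n^{-1}e^{-nd_i(Q)}\le \mathbb P_i(\hat P=Q)\le e^{-nd_i(Q)}\quad(Q\in\mathcal P_n).\tag{1}
$$

Let $P_e$ be the error probability averaged over the prior. A number $E$ is the *optimal exponent* if $-\frac1n\log P_e\to E$ for some sequence of schemes, and $\limsup-\frac1n\log P_e\le E$ for every sequence.

### 2.1. Noiseless Channels

Node $k$ chooses a feature $f_k:\mathcal X_k\to\mathbb R$, and the center receives the empirical mean $\mathbb E_{[\hat P]_k}[f_k]$ exactly. The priors $\pi_0,\pi_1$ are fixed and positive.

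### 2.2. AWGN Channels

Here the priors are equal. Node $k$ sends $g_k([\hat P]_k)\in\mathbb R^m$, where the encoder $g_k$ may depend on $n$, and $n/m\to\mu\in(0,\infty)$. Channel $k$ adds independent $\mathcal N(0,\sigma_k^2I_m)$ noise with $\sigma_k>0$. For given $p_k>0$, the encoders must satisfy

$$
\frac1m\,\mathbb E\big\|g_k([\hat P]_k)\big\|^2\le p_k .\tag{2}
$$

The expectation averages over the two hypotheses. Our code meets (2) under each hypothesis separately, so the results also hold for that stricter constraint.

## 3. Related Works

Type-based schemes go back to Amari and Han [3]. For two nodes, Han and Kobayashi [4] obtained the trade-off between the two error exponents, whose symmetric point is $E^*$. Watanabe [5] attained this trade-off with an additive statistic, for two nodes and positive distributions, using information geometry.

The closest work is [1], and we take two ideas from it. One is to obtain the features from a separating hyperplane. The other is the AWGN code, which sends a sign for typical types and a very large amplitude for all others. We know of no later proof or correction of the two theorems.

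Bounhar, Sarkiss, and Wigger [6] also reserve costly inputs for atypical observations. They find the Stein exponent for one sensor and a discrete channel under an expected sublinear cost. As in our formula, the sensor's marginal is pinned to one of the two true marginals in the resulting minimizations.

Finally, reducing a Bayes error to pairwise overlaps is a standard device in multiple hypothesis testing [7,8]. We apply it to the components of two Gaussian mixtures and prove the estimate that we need.

## 4. Type-Based Testing over Noiseless Channels

This section proves Theorem 1 of [1]. For $\omega\subseteq[K]$ and marginals $R=(R_k)_{k\in\omega}$, let $D_i^\omega(R)$ be the minimum of $d_i(Q)$ subject to $[Q]_k=R_k$ for $k\in\omega$, with $\min\varnothing=\infty$. The exponent of [1] is $E^*=\min_R\max_iD_i^{[K]}(R)$. Writing out the inner minima gives

$$
E^*=\min\Big\{\max\{d_0(Q_0),d_1(Q_1)\}:\ Q_0,Q_1\in\mathcal P,\ [Q_0]_k=[Q_1]_k\text{ for all }k\Big\}.\tag{3}
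$$

The minimum is attained by compactness. It is positive because $(P_0,P_1)$ is not feasible.

**Definition 1.** Features $f_1,\dots,f_K$ are *separating* if $h(x)=\sum_kf_k(x_k)$ is not identically zero on $\mathcal S$ and, for all $Q\in\mathcal P$,

$$
d_0(Q)<E^*\ \Rightarrow\ \mathbb E_Q[h]\le0,\qquad d_1(Q)<E^*\ \Rightarrow\ \mathbb E_Q[h]\ge0.\tag{4}
$$

These are conditions (15) and (16) of [1], with the useless zero statistic excluded.

**Theorem 1.** *Separating features exist. For any such features, the rule*

$$
\sum_{k=1}^K\mathbb E_{[\hat P]_k}[f_k]\ \underset{\mathsf H_0}{\overset{\mathsf H_1}{\gtrless}}\ 0,\tag{5}
$$

*with ties broken arbitrarily, has $P_e\le L_ne^{-nE^*}$. Every test based on the marginal types has $\limsup-\frac1n\log P_e\le E^*$. Hence $E^*$ is the optimal exponent, and (5) attains it.*

**Proof.** See Appendix A. □

## 5. Type-Based Testing over AWGN Channels

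We begin by writing the exponent of [1] in terms of pairs. For $a,b,r\ge0$, let

$$
\Phi(a,b,r)=\min_{t\in\mathbb R}\max\{a+(t-r)^2,\ b+(t+r)^2\}.\tag{6}
$$

One may restrict to $t=\tau r$ with $|\tau|\le1$. Thus $\Phi$ is continuous and nondecreasing in each argument. Moreover,

$$
\Phi(a,b,r)\ge\max\{a,b,r^2\},\qquad \Phi(a,b,0)=\max\{a,b\}.\tag{7}
$$

Theorem 3 of [1] asserts that the optimal exponent is

$$
E^\odot=\min_{\omega\subseteq[K]}E_\omega,\qquad 
E_\omega=\min_{R,\theta}\max_{i=0,1}\Big\{D_i^\omega(R)+\sum_{k\notin\omega}\frac{(\theta_k-(-1)^i\sqrt{p_k})^2}{2\mu\sigma_k^2}\Big\}.\tag{8}
$$

Put $c_k=p_k/(2\mu\sigma_k^2)$ and $r_\omega=(\sum_{k\notin\omega}c_k)^{1/2}$. After rescaling $\theta$, the two sums in (8) are its squared distances to the points $\pm(\sqrt{c_k})_{k\notin\omega}$. Projecting onto the line through these points increases neither distance. Therefore,

$$
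E_\omega=\min\Big\{\Phi\big(d_0(Q_0),d_1(Q_1),r_\omega\big):\ [Q_0]_k=[Q_1]_k\text{ for }k\in\omega\Big\}.\tag{9}
$$

The corrected exponent also constrains the marginals outside $\omega$.

**Definition 2.** A pair $(Q_0,Q_1)\in\mathcal P^2$ is *confusable* if, for every $k$,

$$
[Q_0]_k=[Q_1]_k\qquad\text{or}\qquad\{[Q_0]_k,[Q_1]_k\}=\{[P_0]_k,[P_1]_k\},
$$

where the second equality is between unordered pairs. Let $\omega(Q_0,Q_1)$ be the set of $k$ for which the first alternative holds, and define

$$
E^\sharp=\min_{(Q_0,Q_1)\text{ confusable}}\Phi\big(d_0(Q_0),d_1(Q_1),r_{\omega(Q_0,Q_1)}\big).\tag{10}
$$

The two alternatives are closed and mutually exclusive conditions, so the minimum is attained. A confusable pair is feasible in (9) for $\omega=\omega(Q_0,Q_1)$. Hence

$$
E^\sharp\ge E^\odot.\tag{11}
$$

**Theorem 2.** *In the AWGN model:*

*(a) Some sequence of schemes has $\liminf-\frac1n\log P_e\ge E^\sharp\ge E^\odot$.*

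*(b) If $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_K$, then $E^\sharp$ is the optimal exponent.*

*(c) For every $A>0$, there is an instance with $K=2$ and strictly positive $P_0,P_1$ such that $E^\odot<2$ and $E^\sharp\ge A$.*

The theorem follows from Propositions 1–3 below.

### 5.1. The Coding Strategy

Let $\mathcal M_k^{(i)}$ be the set of possible types of node $k$ within distance $n^{-1/3}$ of $[P_i]_k$ in the maximum norm. By Hoeffding's inequality [9], an empirical frequency deviates from its mean by more than $u$ with probability at most $2e^{-2nu^2}$. Thus

$$
\mathbb P_i\big([\hat P]_k\notin\mathcal M_k^{(i)}\big)\le\delta_n:=2|\mathcal X|e^{-2n^{1/3}}.\tag{12}
$$

For large $n$, the sets $\mathcal M_k^{(0)}$ and $\mathcal M_k^{(1)}$ are nonempty and disjoint. Label the remaining types $R$ by distinct integers $\xi_k(R)\in\{1,\dots,L_n\}$. Node $k$ sends $m$ copies of the level

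$$
\ell_k(R)=\begin{cases}(-1)^i\sqrt{p_k(1-1/n)},&R\in\mathcal M_k^{(i)},\\ n\,\xi_k(R),&\text{otherwise.}\end{cases}\tag{13}
$$

This is the code of [1] with simpler parameters. Under either hypothesis, its expected power is at most $p_k(1-1/n)+n^2L_n^2\delta_n$, which is below $p_k$ for large $n$.

### 5.2. The Decision Rule and Its Exponent

The center uses the log-likelihood ratio test (LLRT), which minimizes $P_e$. For arbitrary encoders and $Q_0,Q_1\in\mathcal P_n$, define

$$
\rho_n(Q_0,Q_1)=\Big(\sum_{k=1}^K\frac{\|g_k([Q_0]_k)-g_k([Q_1]_k)\|^2}{8n\sigma_k^2}\Big)^{1/2},\tag{14}
$$

$$
J_n=\min_{Q_0,Q_1\in\mathcal P_n}\Phi\big(d_0(Q_0),d_1(Q_1),\rho_n(Q_0,Q_1)\big).\tag{15}
$$

Taking $Q_0=Q_1$ shows that $J_n\le\max_{i}\max_{Q\in\mathcal P}d_i(Q)$, a finite constant.

**Lemma 1.** *For any encoders, the LLRT satisfies*

$$
\frac1{2L_n}\,e^{-(\sqrt{nJ_n}+1)^2}\le P_e\le L_n^2\,e^{-nJ_n}.
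$$

*In particular, $-\frac1n\log P_e=J_n+o(1)$.*

**Proof.** See Appendix B. □

It remains to bound the deterministic quantity $J_n$.

**Proposition 1.** *The encoders (13) satisfy $\liminf J_n\ge E^\sharp$.*

**Proof.** See Appendix C. □

With Lemma 1 and (11), this proves Theorem 2(a).

### 5.3. The Converse

The power constraint forces each encoder to map some type near $[P_0]_k$ and some type near $[P_1]_k$ to signals that are not far apart. We assemble these marginal types into two joint types.

**Proposition 2.** *If $\mathcal S$ is a product set, all encoders obeying (2) satisfy $\limsup J_n\le E^\sharp$.*

**Proof.** See Appendix D. □

With Lemma 1 and part (a), this proves Theorem 2(b).

### 5.4. Comparison with the Published Exponent

Fix $A>0$ and put $\varepsilon=e^{-6(A+1)}$. Let $\mathcal X_1=\{0,1,2\}$ and $\mathcal X_2=\{0,1\}$, with

$$
P_0(X_2=1)=\tfrac23,\qquad P_1(X_2=1)=\tfrac13 .
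$$

Under $\mathsf H_i$ and given $X_2$, let $X_1=X_2+i$ with probability $1-\varepsilon$, and let $X_1$ take each of its other two values with probability $\varepsilon/2$. Choose the powers so that $c_1=A$ and $c_2=1$.

**Proposition 3.** *This instance satisfies the assumptions of Section 2, and $E^\odot\le1+\log2$ while $E^\sharp\ge A$.*

**Proof.** See Appendix E. □

This proves Theorem 2(c). With $A=2$, part (a) alone already contradicts Theorem 3 of [1]. The published formula does hold in the following case.

**Corollary 1.** *If $X_1,\dots,X_K$ are independent under each hypothesis, the optimal exponent is $E^\sharp=E^\odot$.*

**Proof.** See Appendix F. □

## 6. Discussion

For noiseless channels, the proof in [1] constructs a unique tuple of marginals at which the two projected divergences agree, and then uses it to evaluate the exponents of two half-spaces. Appendix A needs neither step. It uses only the fact that an error under $\mathsf H_i$ forces $d_i(\hat P)\ge E^*$.

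For AWGN channels, the achievability proof in [1] detects the coding regime of each node, decodes the large amplitudes, approximates the likelihood ratio in each regime, and rearranges a nested optimization over subsets. Lemma 1 and one compactness argument replace these steps, and the same lemma gives the converse.

The error in the published converse lies in Appendix H of [1]. There, a node that is told the true hypothesis is assumed to lose nothing by sending a function of the hypothesis alone. With dependent observations, however, its type also carries information about the other nodes' types, and atypical types can be reported at negligible expected power. In Section 5.4, the weak second node can always convey the empirical mean of $X_2$ to within about $1/6$. The center can then test the mean of $X_1-X_2$, which is far more informative than $X_1$ alone.

When $\mathcal S$ is not a product set, Theorems 1 and 2(a) bound the best AWGN exponent between $E^\sharp$ and $E^*$. We do not determine its exact value in that case. We also do not revisit the local approximations in [1].

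## 7. Conclusions

Comparing pairs of joint types gives short proofs for both channel models. The noiseless theorem and the AWGN achievability bound of [1] hold at full strength, whereas the AWGN converse can fail for dependent nodes. For product supports, the coding strategy proposed in [1] is nevertheless optimal, and its exponent is $E^\sharp$.

## Appendix A. Proof of Theorem 1

*Existence.* Let $\mathcal B_i=\{Q\in\mathcal P:d_i(Q)<E^*\}$. This set is convex, is open in $\mathcal P$, and contains $P_i$. By (3), the images of $\mathcal B_0$ and $\mathcal B_1$ under the linear map $Q\mapsto([Q]_1,\dots,[Q]_K)$ are disjoint.

For two disjoint nonempty convex sets in Euclidean space, there is an affine function that is nonpositive on the first, nonnegative on the second, and not identically zero on their union ([10], Theorem 11.3). Every affine function of the marginals has the form $\sum_k\mathbb E_{[Q]_k}[f_k]$, since a constant can be absorbed into $f_1$. This gives separating features.

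*Achievability.* Take any separating features. Since $\mathbb E_{P_1}[h]\ge0$, $P_1$ has support $\mathcal S$, and $h$ is not identically zero there, some $x\in\mathcal S$ has $h(x)>0$. If some $Q\in\mathcal B_0$ had $\mathbb E_Q[h]=0$, mixing it with a small point mass at $x$ would give an element of $\mathcal B_0$ with positive mean, contrary to (4). Hence $\mathbb E_Q[h]<0$ on $\mathcal B_0$. Symmetrically, $\mathbb E_Q[h]>0$ on $\mathcal B_1$.

The statistic in (5) is $\mathbb E_{\hat P}[h]$. An error under $\mathsf H_i$ therefore requires $d_i(\hat P)\ge E^*$, which by (1) has probability at most $L_ne^{-nE^*}$.

*Converse.* Take a feasible pair $(Q_0,Q_1)$ in (3) with rational entries and common denominator $N$. For each $i$, repeat a length-$N$ sequence of type $Q_i$ exactly $\lfloor n/N\rfloor$ times. Pad both sequences to length $n$ with the same letter of $\mathcal S$. Their types $Q_{i,n}$ have equal marginals and converge to $Q_i$.

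A test based on the marginal types outputs $\mathsf H_1$ with the same probability $q$ on both types. By (1),

$$
P_e\ge\pi_0\,q\,\mathbb P_0(\hat P=Q_{0,n})+\pi_1(1-q)\,\mathbb P_1(\hat P=Q_{1,n})\ge\frac{\min\{\pi_0,\pi_1\}}{L_n}\,e^{-n\max_id_i(Q_{i,n})}.
$$

Thus $\limsup-\frac1n\log P_e\le\max_id_i(Q_i)$. The feasible set in (3) is a polytope defined by linear constraints with integer coefficients, so its rational points are dense in it. Continuity gives the bound $E^*$.

## Appendix B. Proof of Lemma 1

After dividing the output of channel $k$ by $\sigma_k$, the center observes $s(\hat P)+Z$. Here $s(Q)=(g_k([Q]_k)/\sigma_k)_{k\in[K]}$, and $Z$ has the standard Gaussian density $\varphi$ on $\mathbb R^{Km}$. The LLRT has error

$$
P_e=\frac12\int\min_{i=0,1}\ \sum_{Q\in\mathcal P_n}\mathbb P_i(\hat P=Q)\,\varphi(y-s(Q))\,dy .
$$

Nonnegative numbers satisfy

$$
\max_{j,l}\min\{a_j,b_l\}\le\min\Big\{\sum_ja_j,\sum_lb_l\Big\}\le\sum_{j,l}\min\{a_j,b_l\}.
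$$

Together with (1), this yields

$$
\frac1{2L_n}\max_{Q_0,Q_1\in\mathcal P_n}I(Q_0,Q_1)\le P_e\le L_n^2\max_{Q_0,Q_1\in\mathcal P_n}I(Q_0,Q_1),\tag{A1}
$$

where $I(Q_0,Q_1)=\int\min_i\{e^{-nd_i(Q_i)}\varphi(y-s(Q_i))\}\,dy$.

Fix a pair and put $r=\rho_n(Q_0,Q_1)$, so that the two Gaussian means are $2\sqrt{2n}\,r$ apart. Use the coordinate $\sqrt{2n}\,t$ along a line through them, measured from their midpoint. Integrating out the orthogonal directions gives

$$
I(Q_0,Q_1)=\sqrt{\frac n\pi}\int_{\mathbb R}e^{-nF(t)}dt,\qquad F(t)=\max\{d_0(Q_0)+(t-r)^2,\ d_1(Q_1)+(t+r)^2\}.
$$

Let $t^*$ minimize $F$, and write $\phi=F(t^*)=\Phi(d_0(Q_0),d_1(Q_1),r)$. Then

$$
\phi+u^2\le F(t^*+u)\le\big(\sqrt\phi+|u|\big)^2\qquad(u\in\mathbb R).\tag{A2}
$$

For the left inequality, $F(t^*+u)-u^2$ is a maximum of two affine functions of $u$, hence convex. Its one-sided derivatives at $0$ are those of $F$ at $t^*$, so it is minimized at $u=0$. The right inequality follows by expanding the squares and using $|t^*\pm r|\le\sqrt\phi$.

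Apply the left inequality of (A2) on all of $\mathbb R$, and the right one on $|u|\le n^{-1/2}$. Since $2/\sqrt\pi>1$, we obtain

$$
e^{-(\sqrt{n\phi}+1)^2}\le I(Q_0,Q_1)\le e^{-n\phi}.
$$

Substitution in (A1) proves the two bounds. The last assertion follows because $J_n$ is bounded and $\log L_n=o(n)$.

## Appendix C. Proof of Proposition 1

Let $(Q_{0,n},Q_{1,n})$ attain $J_n$. By (7), $\rho_n(Q_{0,n},Q_{1,n})^2\le J_n$, which is bounded. Since $m/n\to1/\mu>0$, the levels $\ell_k([Q_{0,n}]_k)$ and $\ell_k([Q_{1,n}]_k)$ differ by a bounded amount. Distinct levels in (13), other than the pair $\pm\sqrt{p_k(1-1/n)}$, are at least $n-\sqrt{p_k}$ apart. For large $n$, each $k$ therefore falls into one of two cases.

1. The levels coincide. Then the two marginal types are equal or lie in the same set $\mathcal M_k^{(i)}$. Node $k$ contributes $0$ to $\rho_n^2$.
2. One marginal type lies in $\mathcal M_k^{(0)}$ and the other in $\mathcal M_k^{(1)}$. Node $k$ contributes $mp_k(1-1/n)/(2n\sigma_k^2)$, which tends to $c_k$.

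Pass to a subsequence along which $J_n$ tends to its lower limit, each $Q_{i,n}$ converges to some $Q_i$, and the set $\omega$ of nodes in case 1 is constant. Since $\mathcal M_k^{(i)}$ shrinks to $[P_i]_k$, the pair $(Q_0,Q_1)$ is confusable with $\omega(Q_0,Q_1)=\omega$. Also $\rho_n\to r_\omega$. By continuity,

$$
\liminf J_n=\Phi\big(d_0(Q_0),d_1(Q_1),r_\omega\big)\ge E^\sharp .
$$

## Appendix D. Proof of Proposition 2

For large $n$, let $T_k^{(j)}$ minimize $\|g_k\|$ over $\mathcal M_k^{(j)}$. Then $T_k^{(j)}\to[P_j]_k$. By (2) and (12),

$$
mp_k\ge\frac{1-\delta_n}2\Big(\|g_k(T_k^{(0)})\|^2+\|g_k(T_k^{(1)})\|^2\Big)\ge\frac{1-\delta_n}4\,\big\|g_k(T_k^{(0)})-g_k(T_k^{(1)})\big\|^2.\tag{A3}
$$

Let $(Q_0,Q_1)$ attain (10), and put $\omega=\omega(Q_0,Q_1)$. We prescribe the marginals of two types $Q_{0,n},Q_{1,n}$ as follows.

- For $k\in\omega$, give both the same length-$n$ type on $\mathcal S_k$, chosen to converge to $[Q_0]_k=[Q_1]_k$.
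- For $k\notin\omega$, give $Q_{i,n}$ the marginal $T_k^{(j)}$, where $j$ is determined by $[Q_i]_k=[P_j]_k$.

These marginals can be realized with $Q_{i,n}\to Q_i$. Indeed, start with a $K\times n$ array whose columns lie in $\mathcal S$ and have joint type tending to $Q_i$. The actual and prescribed types of each row have the same limit, so changing $o(n)$ entries gives that row its prescribed type. The joint type changes by $o(1)$. The columns stay in $\mathcal S$ because it is a product set; this is the only use of that assumption.

Nodes in $\omega$ contribute nothing to (14), and (A3) bounds the others:

$$
\rho_n(Q_{0,n},Q_{1,n})^2\le\sum_{k\notin\omega}\frac{mp_k}{2n\sigma_k^2(1-\delta_n)}\longrightarrow r_\omega^2 .
$$

Use this pair in (15). Monotonicity and continuity of $\Phi$ give

$$
\limsup J_n\le\Phi\big(d_0(Q_0),d_1(Q_1),r_\omega\big)=E^\sharp.
$$

## Appendix E. Proof of Proposition 3

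Both distributions are strictly positive, and their $X_2$-marginals differ. Their $X_1$-marginals also differ, because $\varepsilon<1/4$ gives

$$
P_0(X_1=2)=\varepsilon/2<(1-\varepsilon)/3\le P_1(X_1=2).
$$

*Upper bound on $E^\odot$.* For both $i$, we have $P_i(X_1=1)\ge\frac23(1-\varepsilon)\ge\frac12$. The distributions $Q_i=P_i(\,\cdot\mid X_1=1)$ thus have the same first marginal and satisfy $d_i(Q_i)\le\log2$. Using them in (9), with $t=0$ in (6), gives

$$
E^\odot\le E_{\{1\}}\le\log2+c_2=1+\log2.
$$

*Lower bound on $E^\sharp$.* Let $(Q_0,Q_1)$ be any confusable pair. If $[Q_0]_1\ne[Q_1]_1$, its value in (10) is at least $c_1=A$ by (7).

Otherwise, $X_1$ has the same mean under $Q_0$ and $Q_1$. By Definition 2, the two means of $X_2$ differ by at most $1/3$. Put $W=X_1-X_2$ and $q_i=Q_i(W\ne i)$. Since $|W-i|\le2$ for both $i$,

$$
\tfrac13\ge\mathbb E_{Q_1}[W]-\mathbb E_{Q_0}[W]\ge1-2q_1-2q_0 .
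$$

Hence $q_i\ge1/6$ for some $i$. As $P_i(W\ne i)=\varepsilon$, the log-sum inequality gives

$$
d_i(Q_i)\ge q_i\log\frac{q_i}\varepsilon+(1-q_i)\log\frac{1-q_i}{1-\varepsilon}\ge\frac16\log\frac1\varepsilon-\log2>A .
$$

By (7), the value in (10) is again at least $A$.

## Appendix F. Proof of Corollary 1

The support is a product set, so by Theorem 2(b) and (11) it suffices to show $E^\sharp\le E_\omega$ for every $\omega$. Let $(Q_0,Q_1)$ attain (9), and set

$$
Q_i'=\prod_{k\in\omega}[Q_i]_k\prod_{k\notin\omega}[P_i]_k .
$$

This pair is confusable, with $\omega(Q_0',Q_1')=\omega$. Since $P_i$ is a product distribution,

$$
d_i(Q_i)=D\Big(Q_i\,\Big\|\prod_k[Q_i]_k\Big)+\sum_kD\big([Q_i]_k\,\|\,[P_i]_k\big)\ge d_i(Q_i').
$$

Monotonicity of $\Phi$ gives $E^\sharp\le E_\omega$.
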